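# Quantum Reservoirs on Independent or Markov Time Series Have Classical Emulators with Nearly the Same Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum reservoir computing is motivated by the hope that $n$ qubits can track features of a time series that would take exponentially many classical bits. We show that this cannot happen on independent inputs. For every $n$-qubit reservoir, with arbitrary input-dependent channels, the expectation of a bounded observable after $w$ independent inputs is reproduced to mean squared error $\varepsilon$ by a classical one-pass machine with $O(n\,\varepsilon^{-7}\log^7(2w/\varepsilon))$ bits. The linear dependence on $n$ is optimal. For dependent inputs, the same bound holds once the machine also keeps a predictive state of the input process, such as the last symbol of a Markov chain or the Kalman filter of a Gaussian VARMA process. This is a streaming counterpart of the Aaronson–Ambainis simulation statement, and it gives the quantum reservoir kernel QuaRK a classical featurizer with nearly the same risk for every readout. Mixing cannot replace the hypothesis on the inputs. We construct a stationary 1-dependent series that a contractive reservoir of $O(m)$ qubits predicts accurately, while every classical predictor needs $\Omega(2^{m/2})$ bits.

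## 1 Introduction

A learner that reads a time series once has to summarize the past in a bounded state. Reservoir computing [14] assigns this job to a fixed dynamical system and trains only the readout. Quantum reservoir computing (QRC) [10] takes that system to be a register of $n$ qubits, whose state has $4^n-1$ real coordinates. The basic question about this proposal is how much classical memory those coordinates are worth.

Aaraba, Cherkaoui, Ahmad and Wang [1] recently built QuaRK, a contractive quantum reservoir with a kernel readout. They proved that it interpolates its training windows and generalizes on $\beta$-mixing data. Other recent work describes the features that a quantum reservoir can generate [17] and how far back a noisy one can remember [4]. These results do not determine how large a classical reservoir must be to produce the same features. The two obvious emulators store either the density matrix, which is exponential in $n$, or the whole window, which is linear in its length $w$.

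Exponential savings of memory are known in neighbouring settings. They hold for adversarial streams [11, 16], for samples from an unknown structured source [24], and for search problems with long outputs, even on random inputs [3, 8]. Unbounded savings are known for exact sequence classification [20]. QRC is usually evaluated differently: the features are expectation values, the error is a mean square, and the input comes from a fixed independent or autoregressive source. In the query model, Aaronson and Ambainis [2] conjectured that acceptance probabilities on random inputs can be approximated classically with polynomial overhead. Turturean recently proved this, as presented in [5]. That theorem counts queries and says nothing about the memory of a machine that reads all of its input.

The closest earlier results concern a single message between two parties with independent inputs. For a short output, a quantum message can then be replaced by a classical one of comparable length [6, 15, 18]. A reservoir passes $w$ messages in sequence, so a direct application of these results needs accuracy about $\varepsilon/w$ at each step. For a Boolean function computed with bounded error on every input, such accuracy has only logarithmic cost [7]. For a general expectation value the cost is polynomial in $w$, which is no better than storing the window.

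We remove this accumulation of errors. The error made at each step is charged to the increase of a bounded potential, which no quantum channel can decrease. Our contributions are as follows.

1. We prove that every quantum reservoir on independent inputs has a classical emulator with $n\cdot\mathrm{poly}(\log w,1/\varepsilon)$ bits (Theorem 1). There is no assumption of locality, contraction, unitality or noise, and the input alphabet is arbitrary. To our knowledge, no bound polynomial in $n$ and $\log w$ was known, even for unitary dynamics on uniform bits.
2. We show that dependence in the data adds only the cost of keeping a predictive state of the input. This gives emulators for unbounded streams (Corollary 1) and for the whole QuaRK pipeline (Corollary 2).
3. We prove an unconditional exponential memory advantage on a stationary process whose $\beta$-mixing coefficients vanish from lag two onward (Theorem 2).

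Section 2 fixes the setting. Section 3 describes the emulator and states the theorems, Section 4 applies them to QuaRK, and Section 5 concludes. The proofs are in the appendices.

## 2 Framework and background

### 2.1 Notation

States are density matrices on $n\ge1$ qubits, and observables are Hermitian matrices of operator norm at most $1$. The adjoint of a channel $T$ is $T^*$. We write $D(\cdot\|\cdot)$ for relative entropy and $\mathrm{MI}(\cdot\,;\cdot)$ for mutual information, both in nats. The letter $C$ denotes absolute constants. For a random vector $g$ in a Euclidean space, $|g|$ is its length and $\|g\|=(\mathbb E|g|^2)^{1/2}$. An *ensemble* $(p_i,\sigma_i)$ is a finite list of states with positive probabilities, and its *mean* is $\sum_ip_i\sigma_i$.

### 2.2 Temporal data processes

Let $X_1,X_2,\dots$ take values in a standard Borel space. A *predictive state* is a process $S_0,S_1,\dots$, also standard Borel, with two properties:

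- It is updated by measurable maps, $S_t=\psi_t(S_{t-1},X_t)$.
- The conditional law of $X_{t+1}$ given $S_0,X_1,\dots,X_t$ depends only on $t$ and $S_t$.

The causal states of [9] are the minimal example. For independent inputs, $S_t$ can be constant. For a Markov chain of order $k$, it can be the last $k$ symbols.

A *classical reservoir with $b$ bits over $S$* is a deterministic recursion
$$M_t=F_t(M_{t-1},S_{t-1},X_t)\in\{0,1\}^b,$$
with $M_0$ fixed. Its output at time $t$ is a function of $(t,M_t,S_t)$. When $S$ is constant, this is an ordinary one-pass algorithm with $b$ bits, that is, a read-once branching program of width $2^b$. As usual in that model, we count only the information carried from one step to the next. The maps $F_t$ are arbitrary.

### 2.3 Quantum reservoir computers

An *$n$-qubit reservoir* consists of an initial state $\rho_0$ and channels $T_{t,x}$ that depend measurably on the input $x$. It evolves by $\rho_t=T_{t,X_t}(\rho_{t-1})$. The feature of an observable $O$ on a window of length $w$ is
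$$H=H(X_1,\dots,X_w)=\operatorname{Tr}(O\rho_w).$$
The reservoir is *$\lambda$-contractive* if each channel shrinks trace distances by a factor $\lambda<1$. An example is the form used in [1],
$$T_x(\rho)=\lambda\,\mathcal J_x(\rho)+(1-\lambda)\,|+\rangle\langle+|^{\otimes n},\tag{1}$$
where $\mathcal J_x$ is a channel.

We use two standard facts of quantum information.

**Holevo's bound** [13]. If an $n$-qubit state depends on a random variable $A$, and $Z$ is the outcome of a fixed measurement on it, then $\mathrm{MI}(A;Z)\le n\ln2\le n$.

**Monotonicity** [22, 23]. For Hermitian $A,B$ put $\langle A,B\rangle_\sigma=\operatorname{Tr}(\sigma^{1/2}A\sigma^{1/2}B)$. Every channel $T$ satisfies
$$\langle T^*A,T^*A\rangle_\sigma\le\langle A,A\rangle_{T(\sigma)}.\tag{2}$$

## 3 Methodology

Section 3.1 introduces the potential and Section 3.2 the compression step. Section 3.3 states the resulting guarantees.

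### 3.1 Future observables and a potential

The inputs after time $t$ determine the random observable
$$O_t=T^*_{t+1,X_{t+1}}\cdots T^*_{w,X_w}(O),$$
and $H=\operatorname{Tr}(O_t\rho_t)$. Given $S_t$, this observable is independent of the past. The emulator therefore needs to know $\rho_t$ only as it is seen by an independent random observable.

Let $\mu$ be a finitely supported law on observables. Associate with each state $\sigma$ the vector $f(\sigma)\in L^2(\mu)$ given by $f(\sigma)(O)=\operatorname{Tr}(O\sigma)$. Define
$$V(\sigma)=\mathbb E_{O\sim\mu}\langle O,O\rangle_\sigma,\qquad G(\sigma)=|f(\sigma)|^2+V(\sigma).$$
Both terms of $G$ lie in $[0,1]$.

Let $U(\sigma)$ be the maximum of $\sum_jq_jG(\tau_j)$ over all ensembles $(q_j,\tau_j)$ with mean $\sigma$. The graph of $G$ is a compact subset of an affine space of dimension $4^n$. By Carathéodory's theorem, the maximum is attained with at most $4^n+1$ states. We call a maximizing ensemble of that size an *optimal split* of $\sigma$.

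For an ensemble $\mathcal E=(p_i,\sigma_i)$ with mean $\sigma$, set
$$\operatorname{Var}(\mathcal E)=\sum_ip_i|f(\sigma_i)-f(\sigma)|^2,\qquad \operatorname{gap}(\mathcal E)=U(\sigma)-\sum_ip_iG(\sigma_i)\ge0.$$

### 3.2 Merging and splitting

The emulator's memory names one state from a list. Reading an input makes the list longer. To shorten it, we partition it into cells, replace the states of each cell by their mean, and then draw a state from an optimal split of that mean.

The split is unbiased. Merging a cell $\mathcal C$ costs squared error $\operatorname{Var}(\mathcal C)$, and the two operations together raise the average potential by $\operatorname{gap}(\mathcal C)$. Here a cell is regarded as an ensemble with its conditional probabilities. The next proposition is the main technical result.

**Proposition 1 (Compression).** *Let $\varepsilon,\eta\in(0,\frac12]$. For every $\mu$, every ensemble of $n$-qubit states has a partition into at most $\exp\big(Cn\varepsilon^{-6}\log^7(1/\eta)\big)$ cells such that*
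$$\sum_{\mathcal C}p(\mathcal C)\operatorname{Var}(\mathcal C)\le\varepsilon\sum_{\mathcal C}p(\mathcal C)\operatorname{gap}(\mathcal C)+\eta.$$

Over $w$ steps the gaps add up to at most $2$. Only $\eta$ has to be of order $1/w$, and it enters the memory through its logarithm. The proof is in Appendix A.1.

### 3.3 Memory analysis

#### 3.3.1 Classical emulation

**Theorem 1 (Emulation).** *Let $w\ge1$ and $\varepsilon\in(0,\frac12]$, and let the input process have predictive state $S$. For every $n$-qubit reservoir and every observable $O$, there is a classical reservoir over $S$ with*
$$b\le C\,n\,\varepsilon^{-7}\log^7(2w/\varepsilon)$$
*bits whose output $\hat H$ at time $w$ satisfies $\mathbb E(\hat H-H)^2\le\varepsilon$.*

The proof is in Appendix A.2. On independent inputs, these $b$ bits are the entire memory. For a Markov chain of order $k$ on an alphabet $\mathcal X$, another $k\lceil\log_2|\mathcal X|\rceil$ bits suffice. Since the channels are arbitrary, the theorem applies to the acceptance probability of every one-pass quantum streaming algorithm.

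Three aspects of the statement cannot be improved.

- **The factor $n$.** A reservoir can store $n$ uniform signs and return the one selected by a final uniform index. By Pinsker's inequality, an emulator with error $\frac12$ must retain on average at least $\frac14$ nat about each sign, so $b\ge n/4$.
- **Dependence on the input law.** Point masses are product laws. An emulator that worked for all laws at once would be a worst-case simulation, which [11] excludes.
- **Expectation values.** For problems with long outputs, hidden matching [3] gives an exponential separation on independent inputs.

For a contractive reservoir, the memory time $1/(1-\lambda)$ takes the place of the window length.

**Corollary 1 (Unbounded streams).** *Let the reservoir be $\lambda$-contractive and put $w=\lceil\ln(4/\sqrt\varepsilon)/(1-\lambda)\rceil$. There is a classical reservoir over $S$ with at most $Cn\varepsilon^{-7}\log^7(2w/\varepsilon)$ bits whose outputs satisfy, for every $k\ge0$,*
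$$\frac1w\sum_{t=kw+1}^{(k+1)w}\mathbb E\big(\hat H_t-\operatorname{Tr}(O\rho_t)\big)^2\le\varepsilon.$$

The proof is in Appendix A.3. In particular, polynomially many bits suffice even when the memory time is exponential in $n$.

#### 3.3.2 Exponential advantage on weakly dependent data

Generalization bounds pass from independent to $\beta$-mixing data, as in [1]. Emulation does not. A process is *1-dependent* if its values before any time $t$ are independent of its values after $t$. Its mixing coefficients then satisfy $\beta(k)=0$ for all $k\ge2$.

**Theorem 2 (Advantage under 1-dependence).** *For every $m\ge1$ there is a stationary 1-dependent process $(X_t,Y_t)_{t\in\mathbb Z}$, with $X_t$ in an alphabet of 32 letters and $Y_t\in\{\pm1\}$, such that the following hold.*

1. *A reservoir of the form (1), with $O(m)$ qubits and $1/(1-\lambda)=O(8^m)$, has a $\pm1$-valued observable whose single-shot outcome at time $t$ equals $Y_t$ with probability at least $0.99$.*
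2. *Let $M_t=F_t(M_{t-1},X_t)\in\{0,1\}^b$ be any classical recursion, started at any finite time. Every prediction $\hat Y_t$ computed from $M_t$ satisfies*
$$\mathbb E(\hat Y_t-Y_t)^2\ge1-C(b+1)^2\,2^{-m}.$$

The proof is in Appendix B. The quantum predictor has squared risk at most $0.04$. A classical predictor with $o(2^{m/2})$ bits does essentially no better than the constant $0$. By Corollary 1, the same quantum reservoir has an emulator with $O(m^8)$ bits, at constant error, on every independent source. The advantage thus depends on the data being hard to predict, and fast mixing does not rule that out.

## 4 Application to QuaRK

Let $n$ be the total number of qubits in all sub-reservoirs of QuaRK, and let $\Phi\in\mathbb R^F$ be its vector of Pauli expectations on a window. The readout $h$ lies in the ball of radius $\Lambda$ of a unit-variance Matérn RKHS on $\mathbb R^F$, with smoothness $\nu>1$ and length scale $\xi$.

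**Corollary 2 (A classical featurizer).** *For $\varepsilon\in(0,\frac12]$ there is a classical reservoir over $S$ with $n\cdot\mathrm{poly}(F,1/\varepsilon,\log 2w)$ bits and output $\hat\Phi\in\mathbb R^F$ with the following property. For every label $Y$ with $|Y|\le\Upsilon$ and every $h$ in the ball,*
$$\Big|\mathbb E\big(h(\hat\Phi)-Y\big)^2-\mathbb E\big(h(\Phi)-Y\big)^2\Big|\le\frac{2\Lambda(\Lambda+\Upsilon)}{\xi}\sqrt{\frac{\nu}{\nu-1}}\;\varepsilon.$$

The proof is in Appendix A.3. The featurizer is chosen before the task, as a reservoir should be. Finite shot counts are covered too: the conditional mean of any $[-1,1]$-valued prediction made from $k$ shots is a feature of a $kn$-qubit reservoir.

The benchmarks of [1] use $X_t=\tanh Z_t$, where $Z$ is a $d$-dimensional VARMA$(p,q)$ process. With Gaussian innovations, the mean vector of the Kalman filter is a predictive state of dimension $d(p+q)$. For $d=p=q=3$, the emulator keeps 18 real numbers in addition to the bits counted in Corollary 2, whatever circuit is used as the reservoir.

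## 5 Conclusion

On independent inputs, $n$ qubits of reservoir memory are worth $n$ classical bits, up to a factor polynomial in the inverse error and in the logarithm of the memory time. On dependent inputs, the only further saving is the memory needed to predict the input itself. That saving can be exponential even for a 1-dependent process. A benchmark meant to show an exponential memory advantage therefore needs a source with no small predictive state.

The results concern memory alone. The emulator is built from the input law, and we give no bound on the time needed to construct or evaluate its updates. Advantages in running time remain possible. We have not optimized the exponent 7, and the optimal dependence on $\varepsilon$ and $\log w$ is open.

## References

[1] A. Aaraba, S. Cherkaoui, O. Ahmad, S. Wang. QuaRK: A quantum reservoir kernel for time series learning. arXiv:2602.13531, 2026.

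[2] S. Aaronson, A. Ambainis. The need for structure in quantum speedups. *Theory of Computing* 10, 2014.

[3] Z. Bar-Yossef, T. S. Jayram, I. Kerenidis. Exponential separation of quantum and classical one-way communication complexity. *SIAM J. Comput.* 38, 2008.

[4] M. Baumann, J. Stein, C. Linnhoff-Popien. The fundamental memory ceiling of noisy quantum reservoirs. arXiv:2610.26228, 2026.

[5] G. Blanc, J. Docter, C. Strassle, L.-Y. Tan. Proof of the Aaronson–Ambainis conjecture: An exposition. arXiv:2611.11626, 2026.

[6] N. G. Boddu, R. Jain, H.-H. Lin. On relating one-way classical and quantum communication complexities. arXiv:2107.11623, 2021.

[7] R. C. Bottesch, D. Gavinsky, H. Klauck. Correlation in hard distributions in communication complexity. arXiv:1508.05189, 2015.

[8] A. Bouland, M. Ding, S. Jain. Exponential quantum space advantage in random data streams. arXiv:2610.03645, 2026.

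[9] J. P. Crutchfield, K. Young. Inferring statistical complexity. *Phys. Rev. Lett.* 63, 1989.

[10] K. Fujii, K. Nakajima. Harnessing disordered-ensemble quantum dynamics for machine learning. *Phys. Rev. Applied* 8, 2017.

[11] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM J. Comput.* 38, 2008.

[12] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *SIAM J. Comput.* 49, 2020.

[13] A. S. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. *Probl. Inf. Transm.* 9, 1973.

[14] H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

[15] R. Jain, S. Zhang. New bounds on classical and quantum one-way communication complexity. arXiv:0802.4101, 2008.

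[16] J. Kallaugher, O. Parekh, N. Voronova. Exponential quantum space advantage for approximating maximum directed cut in the streaming model. *STOC*, 2024.

[17] M. J. Kim, J. Bang, T. Kim. The power of quantum reservoir computing. arXiv:2611.38598, 2026.

[18] R. König, B. M. Terhal. The bounded-storage model in the presence of a quantum adversary. *IEEE Trans. Inf. Theory* 54, 2008.

[19] T. J. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

[20] K. K. Ng, H. J. Li, M. Gu, J. Thompson. Single-shot online sequence classification with unbounded quantum memory advantage. arXiv:2608.23669, 2026.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] D. Petz. Quasi-entropies for finite quantum systems. *Rep. Math. Phys.* 23, 1986.

[23] A. Uhlmann. Relative entropy and the Wigner–Yanase–Dyson–Lieb concavity in an interpolation theory. *Commun. Math. Phys.* 54, 1977.

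[24] H. Zhao, A. Zlokapa, H. Neven, R. Babbush, J. Preskill, J. R. McClean, H.-Y. Huang. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639, 2026.

## Appendix A. Material related to classical emulation

### A.1 Proof of Proposition 1

The proof rests on a dichotomy. If a short message about the index of an ensemble explains a noticeable part of its variance, we refine the partition. Otherwise the ensemble is *flat*, and Proposition 2 shows that its gap is much larger than its variance.

Fix $\mu$. Vectors lie in the Euclidean space $L^2(\mu)$, with inner product $u\cdot v$, and $\mathbb E_O$ denotes the average over $O\sim\mu$.

#### A.1.1 Useful results

Fix $\gamma\in(0,1)$ and $R>0$. Let $I$ have law $p$ on a finite set, and let $h_i$ be vectors with $|h_i|\le R$. We call $(p,h)$ **flat** if
$$\big\|\mathbb E[h_I\mid W]\big\|\le\gamma R\quad\text{for every discrete }W\text{ with }\mathrm{MI}(I;W)\le2n/\gamma^2.$$
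Define $L$ and $\alpha$ by
$$\ln L=4\gamma^{-2}(2n\gamma^{-2}+1),\qquad\alpha=\gamma/(4L).\tag{3}$$

**Lemma 1 (A criterion for flatness).** *If $|\mathbb E[h_I\mid I\in E]|\le\gamma R/4$ for every set $E$ with $p(E)\ge\alpha$, then $(p,h)$ is flat.*

*Proof.* Every set $E$ satisfies $|\mathbb E[h_I\mathbf 1_E]|\le\gamma Rp(E)/4+\alpha R$. Let $Q$ be a law with density $q$ relative to $p$. Integrating this bound over the sets $\{u<q\le L\}$ for $0\le u\le L$ gives
$$|\mathbb E_Qh|\le\gamma R/4+\alpha LR+R\,Q(q>L)=\gamma R/2+R\,Q(q>L).$$
Since $q\ln q\ge-1$, we have $Q(q>L)\le(D(Q\|p)+1)/\ln L$.

Now let $Q$ be the law of $I$ given $W$. The average of $D(Q\|p)$ is $\mathrm{MI}(I;W)$, so
$$\mathbb E\,Q(q>L)^2\le\mathbb E\,Q(q>L)\le\gamma^2/4.$$
The triangle inequality finishes the proof. ∎

The next lemma writes a random vector as a sub-Gaussian part plus a part that a short message can detect. Its sampling step is a Poisson version of Maurey's empirical method.

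**Lemma 2 (Decomposition).** *Let $I$ have law $\pi$ on a finite set. Let $e=e(I)$ be a vector with mean zero and $\|e\|\le R$, and let $\theta>0$. Then $e=e'+e''$, where $e'$ and $e''$ are functions of $I$ with mean zero such that:*

1. *$|\mathbb E_Qe'|^2\le\theta D(Q\|\pi)$ for every law $Q$ on the support of $\pi$;*
2. *some discrete $W$ satisfies $\mathrm{MI}(I;W)\le R^2/\theta$ and $\|e''\|\le2\|\mathbb E[e\mid W]\|$.*

*Proof.* If $\pi$ is a point mass, then $e=0$ and there is nothing to prove. Otherwise work in the Euclidean space of mean-zero vector functions on the support of $\pi$, with $\langle a,a'\rangle=\mathbb E[a\cdot a']$. Let $\mathcal A$ be the symmetric set of functions
$$\frac{(q-1)\,u}{\sqrt{\theta D(Q\|\pi)}},$$
where $Q\ne\pi$ has density $q$ and $u$ is a unit vector. Its polar $\mathcal K=\{k:\langle k,a\rangle\le1\text{ for all }a\in\mathcal A\}$ consists exactly of the functions satisfying item 1.

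Let $e'$ be the nearest point of $\mathcal K$ to $e$, and put $e''=e-e'$. We may assume $e''\neq0$. The projection satisfies $\langle e'',k\rangle\le\langle e'',e'\rangle$ for all $k\in\mathcal K$. Taking $k=0$ gives $\langle e'',e'\rangle\ge0$, hence $\|e'\|\le R$ and $\langle e,e''\rangle\ge\|e''\|^2$.

Put $\nu=R\|e''\|$. Then $\langle e'',k\rangle\le\nu$ on $\mathcal K$. By the bipolar theorem, $e''/\nu$ lies in the closed convex hull of $\mathcal A$. Thus $e''$ is a limit of finite sums
$$\varphi=\nu\sum_jc_j\frac{(q_j-1)u_j}{\sqrt{\theta D_j}},\qquad c_j>0,\quad\sum_jc_j=1,\quad D_j=D(Q_j\|\pi).$$

For such a sum put $\lambda_j=c_jR^2/(\theta D_j)$. Given $I$, let the $N_j$ be independent Poisson variables with means $\lambda_jq_j(I)$, and set $W=(N_j)_j$. Comparison with independent Poisson variables of means $\lambda_j$ gives
$$\mathrm{MI}(I;W)\le\sum_j\lambda_j\,\mathbb E[q_j\ln q_j-q_j+1]=\sum_j\lambda_jD_j=R^2/\theta.$$
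Let $\hat\varphi(W)$ be obtained from $\varphi$ by replacing $q_j$ with $N_j/\lambda_j$. Then $\mathbb E[\hat\varphi\mid I]=\varphi$, and
$$\|\hat\varphi-\varphi\|^2=\nu^2\sum_j\frac{c_j^2}{\theta D_j\lambda_j}=\|e''\|^2.$$
By Cauchy–Schwarz,
$$\|\mathbb E[e\mid W]\|\ge\frac{\mathbb E[e\cdot\hat\varphi]}{\|\hat\varphi\|}=\frac{\langle e,\varphi\rangle}{(\|\varphi\|^2+\|e''\|^2)^{1/2}}.$$
As $\varphi\to e''$, the right side tends to a limit of at least $\|e''\|/\sqrt2$. Any sufficiently close $\varphi$ gives item 2. ∎

#### A.1.2 The measurement record of an ensemble

Let $(p_i,\sigma_i)$ be an ensemble with mean $\sigma$. Every state in any ensemble with mean $\sigma$ is supported on the support of $\sigma$. We may therefore compress the observables to that support and assume that $\sigma$ is invertible. Define
$$K_i=\sqrt{p_i}\,\sigma_i^{1/2}\sigma^{-1/2},\qquad P(A)=\sum_iK_i^\dagger AK_i.$$
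Then $\sum_iK_i^\dagger K_i=\mathbb 1$ and $K_i\sigma K_i^\dagger=p_i\sigma_i$. So the $K_i$ form a measurement that preserves $\sigma$ on average.

Start from $\sigma$ and repeat this measurement. Call the outcomes $I_1,I_2,\dots$, and write $I_{a:b}=(I_a,\dots,I_b)$. This record is used only in the analysis. For a word $z$, let $q_z$ be its probability and $\tau_z$ the state it leaves. Write $\tau^{(k)}=\tau_{I_{1:k}}$. The record is stationary, each $I_t$ has law $p$, and
$$\mathbb E[\tau^{(k)}\mid I_{t+1:k}]=\tau_{I_{t+1:k}},\qquad\mathbb E[\operatorname{Tr}(A\tau^{(2k)})\mid I_{1:k}]=\operatorname{Tr}(P^k(A)\,\tau^{(k)}).\tag{4}$$

**Lemma 3 (Cost of repeated measurement).** *The map $P$ is self-adjoint for $\langle\cdot,\cdot\rangle_\sigma$, with spectrum in $[0,1]$. Moreover,*
$$\Delta:=V(\sigma)-\sum_ip_iV(\sigma_i)=\mathbb E_O\langle O,(1-P)O\rangle_\sigma,\qquad V(\sigma)-\mathbb EV(\tau^{(k)})\le k\Delta.$$

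*Proof.* Direct substitution gives $\langle PA,B\rangle_\sigma=\sum_ip_i\langle A,B\rangle_{\sigma_i}$. This shows that $P$ is self-adjoint and positive semidefinite, and it gives the formula for $\Delta$. By (2), $P$ is a contraction.

For $z=(i_1,\dots,i_k)$ put
$$v_z=K_{i_k}\cdots K_{i_1}\sigma^{1/2}=\sqrt{p_{i_1}\cdots p_{i_k}}\;\sigma_{i_k}^{1/2}\sigma^{-1/2}\sigma_{i_{k-1}}^{1/2}\cdots\sigma^{-1/2}\sigma_{i_1}^{1/2}.$$
Then $v_zv_z^\dagger=q_z\tau_z$, and $v_z^\dagger$ is the matrix attached to the reversed word.

Any square matrix $v$ can be written as $|v^\dagger|^{1/2}\Omega|v|^{1/2}$, where $|v|=(v^\dagger v)^{1/2}$ and $\Omega$ is unitary. The Hilbert–Schmidt Cauchy–Schwarz inequality then gives
$$\operatorname{Tr}(v^\dagger OvO)\le\tfrac12\operatorname{Tr}(|v^\dagger|O|v^\dagger|O)+\tfrac12\operatorname{Tr}(|v|O|v|O).$$
Sum this over $v=v_z$. By reversal, the two sums on the right are equal, so
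$$\langle P^kO,O\rangle_\sigma\le\sum_zq_z\langle O,O\rangle_{\tau_z}.$$
Average over $O$ and use $1-x^k\le k(1-x)$ on $[0,1]$. ∎

Now let $h_i=f(\sigma_i)-f_0$ for a fixed vector $f_0$, and suppose that $|h_i|\le R$. For $t\le k$ define
$$e_{t,k}=h_{I_t}-\mathbb E[h_{I_t}\mid I_{t+1:k}],\qquad\Sigma_k=\sum_{t=1}^ke_{t,k}.$$
The $e_{t,k}$ are reverse martingale differences, so $\|\Sigma_k\|\le R\sqrt k$.

**Lemma 4 (A flat record is hard to read from the state).** *Suppose that $(p,h)$ is flat. Let $Z$ be the outcome of a fixed measurement on $\tau^{(k)}$ with finitely many outcomes. Let $g$ be a vector function of $(I_{1:k},Z)$, and put $g_t=\mathbb E[g\mid I_{t+1:k},Z]$. Then*
$$\Big|\sum_{t=1}^k\mathbb E[e_{t,k}\cdot g_t]\Big|\le5\gamma R\sqrt k\,\|g\|.$$

*Proof.* For each $t$ and each value of $I_{t+1:k}$, apply Lemma 2 to $e_{t,k}$ under the conditional law of $I_t$, with $\theta=\gamma^2R^2/n$. This gives $e_{t,k}=e_t'+e_t''$ and a variable $W_t$. Both parts are functions of $I_{t:k}$ with mean zero given $I_{t+1:k}$.

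*The parts $e'_t$.* Item 1 of Lemma 2 gives
$$\|\mathbb E[e_t'\mid I_{t+1:k},Z]\|^2\le\theta\,\mathrm{MI}(I_t;Z\mid I_{t+1:k}).$$
These informations sum to $\mathrm{MI}(I_{1:k};Z)$, which is at most $n$ by Holevo's bound. Since $g_t$ is a function of $(I_{t+1:k},Z)$ and $\|g_t\|\le\|g\|$,
$$\Big|\sum_t\mathbb E[e_t'\cdot g_t]\Big|\le\sqrt{\theta kn}\,\|g\|=\gamma R\sqrt k\,\|g\|.$$

*The parts $e''_t$.* Given $I_t=i$, the word $I_{t+1:k}$ is the outcome of a fixed measurement on $\sigma_i$. Holevo's bound and the chain rule give
$$\mathrm{MI}(I_t;I_{t+1:k},W_t)\le n+n/\gamma^2\le2n/\gamma^2.$$
By item 2 of Lemma 2 and flatness,
$$\|e_t''\|\le2\|\mathbb E[e_{t,k}\mid I_{t+1:k},W_t]\|\le2\|\mathbb E[h_{I_t}\mid I_{t+1:k},W_t]\|\le2\gamma R.$$
Because $e_t''$ is a function of $I_{t:k}$, we have $\mathbb E[e_t''\cdot g]=\mathbb E[e_t''\cdot g_{t-1}]$. Hence
$$\sum_t\mathbb E[e_t''\cdot g_t]=\mathbb E\Big[\Big(\sum_te_t''\Big)\cdot g\Big]-\sum_t\mathbb E[e_t''\cdot(g_{t-1}-g_t)].$$
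The $e_t''$ are mutually orthogonal, and $\sum_t\|g_{t-1}-g_t\|^2\le\|g\|^2$. Each of the two terms on the right is therefore at most $2\gamma R\sqrt k\,\|g\|$ in absolute value. ∎

#### A.1.3 Flat ensembles have a large gap

**Proposition 2.** *Let $\varepsilon\in(0,\frac12]$, let $J\ge1$ be an integer, and put $\gamma=\varepsilon/(6400J)$. Let $R\ge16\cdot2^{-J/2}$. Suppose that $\mathcal E=(p_i,\sigma_i)$ and $h_i=f(\sigma_i)-f_0$ satisfy $R/2\le|h_i|\le R$ for all $i$, and that $(p,h)$ is flat. Then $\operatorname{Var}(\mathcal E)\le R^2\le\varepsilon\operatorname{gap}(\mathcal E)$.*

*Proof.* Write $r^2=\operatorname{Var}(\mathcal E)$. Flatness with constant $W$ gives $|\mathbb Eh_I|\le\gamma R$, so
$$(\tfrac14-\gamma^2)R^2\le r^2\le R^2.\tag{5}$$
Suppose for a contradiction that $\operatorname{gap}(\mathcal E)<R^2/\varepsilon$. Put
$$\Gamma=\operatorname{gap}(\mathcal E)+r^2\le2R^2/\varepsilon.$$

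*Step 1: the state moves slowly.* Let $\tau$ be a finitely supported random state with mean $\sigma$. The inequality $\mathbb EG(\tau)\le U(\sigma)$ can be rewritten as
$$\|f(\tau)-f(\sigma)\|^2\le V(\sigma)-\mathbb EV(\tau)+\Gamma-\Delta.$$
Take $\tau=\sigma$, and then $\tau=\tau^{(k)}$ together with Lemma 3. This gives
$$\Delta\le\Gamma,\qquad\|f(\tau^{(k)})-f(\sigma)\|^2\le k\Gamma.\tag{6}$$

*Step 2: a doubling identity.* Let $c_k=\mathbb E[\Sigma_k\cdot f(\tau^{(k)})]$. Then $c_1=r^2$ and $|c_k|\le R\sqrt k$. We will show that $c_k/k$ changes little when $k$ doubles.

In $c_{2k}$, the terms with $t>k$ contribute $c_k$, by stationarity and (4). For $t\le k$ we have $e_{t,2k}=e_{t,k}-\mathbb E[e_{t,k}\mid I_{t+1:2k}]$. Using (4) again, we obtain $2c_k-c_{2k}=a_k+b_k$, where
$$a_k=\mathbb E_O\,\mathbb E\big[\Sigma_k(O)\operatorname{Tr}\big(\tau^{(k)}(1-P^k)O\big)\big],\qquad b_k=\sum_{t=1}^k\mathbb E\big[\mathbb E[e_{t,k}\mid I_{t+1:2k}]\cdot f(\tau^{(2k)})\big].$$
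Here $\Sigma_k(O)$ is the coordinate of the vector $\Sigma_k$ at $O$.

*Step 3: the term $b_k$.* Each $e_{t,k}$ has mean zero, so we may replace $f(\tau^{(2k)})$ by $g=f(\tau^{(2k)})-f(\sigma)$. With $Z=I_{k+1:2k}$, the sum $b_k$ is then the one in Lemma 4. By (6),
$$|b_k|\le5\gamma R\sqrt k\,\sqrt{2k\Gamma}\le8k\gamma R\sqrt\Gamma.\tag{7}$$

*Step 4: the term $a_k$.* We use the pretty good measurement in the manner of König and Terhal [18]. For words $z$ of length $k$, the matrices $E_z=\sigma^{-1/2}q_z\tau_z\sigma^{-1/2}$ form a measurement. Let $Z$ be its outcome on $\tau^{(k)}$. Since $\operatorname{Tr}(\sigma E_z)=q_z$, the word $Z$ has the same law as $I_{1:k}$.

Write $\Sigma_k^z$ for the value of $\Sigma_k$ on the record $z$, and define the Hermitian matrix $B_O=\sum_z\Sigma_k^z(O)E_z$. For every Hermitian $A$,
$$\langle B_O,A\rangle_\sigma=\mathbb E[\Sigma_k(O)\operatorname{Tr}(\tau^{(k)}A)].$$
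In particular, $a_k=\mathbb E_O\langle B_O,(1-P^k)O\rangle_\sigma$. Taking $A=B_O$ and applying Lemma 4 with $g=\Sigma_k^Z$, for which $g_t=g$, gives
$$\mathbb E_O\langle B_O,B_O\rangle_\sigma=\mathbb E[\Sigma_k\cdot\Sigma_k^Z]\le5\gamma kR^2.$$
Let $m_k^2=\mathbb E_O\langle O,(1-P^k)^2O\rangle_\sigma$ with $m_k\ge0$. By Cauchy–Schwarz,
$$|a_k|\le R\sqrt{5\gamma k}\;m_k.\tag{8}$$

*Step 5: summing over scales.* For $x\in[0,1]$,
$$\sum_{j\ge0}2^{-j}(1-x^{2^j})^2\le\sum_{j\ge0}2^{-j}\min\{1,2^j(1-x)\}^2\le4(1-x).$$
Lemma 3 and (6) therefore give $\sum_j2^{-j}m_{2^j}^2\le4\Gamma$. By (7) and (8),
$$\Big|\frac{c_k}k-\frac{c_{2k}}{2k}\Big|\le\frac{R\sqrt{5\gamma}}2\,\frac{m_k}{\sqrt k}+4\gamma R\sqrt\Gamma.$$
Sum this over $k=1,2,4,\dots,2^{J-1}$ and apply Cauchy–Schwarz:
$$r^2\le R\,2^{-J/2}+R\sqrt{5\gamma J\Gamma}+4\gamma JR\sqrt\Gamma.$$
The first term is at most $R^2/16$. Since $\gamma J=\varepsilon/6400$ and $\Gamma\le2R^2/\varepsilon$, the other two together are less than $R^2/16$. So $r^2<R^2/8$, which contradicts (5). ∎

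#### A.1.4 Proof of Proposition 1

Put $J=\lceil\log_2(512/\eta)\rceil$, $\gamma=\varepsilon/(6400J)$ and $\kappa=\gamma^2/16$, and take $\alpha$ from (3). Call a cell *settled* if
$$\operatorname{Var}(\mathcal C)\le\varepsilon\operatorname{gap}(\mathcal C)+\eta/2.$$
Starting from the trivial partition, we refine the unsettled cells in rounds. The greedy removal below follows the pattern of density-restoring partitions [12].

*One round.* Take an unsettled cell. Let $f_0$ be the mean of $f(\sigma_i)$ over the cell, and let $h_i=f(\sigma_i)-f_0$, so that $|h_i|\le2$. Divide the cell into the shells $\{R/2<|h_i|\le R\}$, for $R=2,1,\frac12,\dots$ with $R^2>\eta/2$, and one inner ball. The inner ball has variance at most $\eta/2$, so it is settled. There are at most $J$ shells, and each has $R\ge16\cdot2^{-J/2}$.

Within a shell, look for a subset $E$ of the part that remains, with relative probability at least $\alpha$ and with $|\mathbb E[h\mid E]|>\gamma R/4$. If there is one, remove it and make it a new cell. Such a cell satisfies
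$$\operatorname{Var}(E)\le\mathbb E[|h|^2\mid E]-\kappa R^2\le(1-\kappa)\,\mathbb E[|h|^2\mid E].\tag{9}$$
Do this at most $Q=\lceil\alpha^{-1}\ln(4/(\eta\kappa))\rceil$ times, and make any remainder one more cell. There are two cases.

- If no suitable $E$ exists at some stage, the remainder is flat by Lemma 1, and so it is settled by Proposition 2.
- Otherwise the remainder carries at most a fraction $e^{-\alpha Q}\le\eta\kappa/4$ of the probability of the shell.

*Iteration.* Let $v$ be the sum of $p(\mathcal C)\operatorname{Var}(\mathcal C)$ over the unsettled cells. All variances are at most $1$, so initially $v\le1$. By (9) and the two cases above, one round replaces $v$ by at most $(1-\kappa)v+\eta\kappa/4$. After $\lceil\kappa^{-1}\ln(4/\eta)\rceil$ rounds we have $v\le\eta/2$. Adding the settled cells gives the required inequality.

Each round multiplies the number of cells by at most $J(Q+1)+1=\exp(O(n\gamma^{-4}))$, and there are $O(J\gamma^{-2})$ rounds. The logarithm of the number of cells is therefore $O(nJ\gamma^{-6})=O(n\varepsilon^{-6}J^7)$. ∎

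### A.2 Proof of Theorem 1

We first treat a finite setting: $X_t$ and $S_t$ take finitely many values, and the law of $(X_{t+1},S_{t+1})$ given the past depends only on $t$ and $S_t$. The machine is shown $(S_{t-1},X_t,S_t)$ at step $t$. The last part of the proof reduces the theorem to this case.

**A randomized emulator.** Let $\mu_{t,s}$ be the law of $O_t$ given $S_t=s$. We construct inductively a memory $M_t$ and a state $\omega_t$ determined by $(t,S_t,M_t)$. We start from $\omega_0=\rho_0$ and use an independent random seed at each step.

At step $t$, put $\sigma_t=T_{t,X_t}(\omega_{t-1})$. Conditionally on $S_t=s$, this is an ensemble indexed by $(S_{t-1},M_{t-1},X_t)$. Partition it by Proposition 1, with $\mu=\mu_{t,s}$ and parameters $\varepsilon/8$ and $\eta=\varepsilon/(4w)$. Let $\mathcal C_t$ be the cell containing the actual index, and let
$$\bar\sigma_t=\mathbb E[\sigma_t\mid S_t,\mathcal C_t].$$
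Use the seed to draw $\omega_t$ from an optimal split of $\bar\sigma_t$. The memory $M_t$ records the cell and the position in the split, which takes $O(n\varepsilon^{-6}\log^7(2w/\varepsilon))$ bits. The final output is $\tilde H=\operatorname{Tr}(O\omega_w)$.

**The total merging error.** Define
$$d_t=\operatorname{Tr}\big(O_t(\sigma_t-\bar\sigma_t)\big),\qquad \phi(\sigma,A)=(\operatorname{Tr}A\sigma)^2+\langle A,A\rangle_\sigma,\qquad \phi_t=\mathbb E\,\phi(\omega_t,O_t)\in[0,2].$$
Since $O_{t-1}=T^*_{t,X_t}(O_t)$, inequality (2) gives $\phi(\sigma_t,O_t)\ge\phi(\omega_{t-1},O_{t-1})$ pointwise. Given $S_t$, the observable $O_t$ is independent of the past inputs and of the seeds. Proposition 1 therefore yields
$$\mathbb Ed_t^2\le\frac\varepsilon8\big(\phi_t-\mathbb E\,\phi(\sigma_t,O_t)\big)+\eta\le\frac\varepsilon8(\phi_t-\phi_{t-1})+\eta.$$
Summing over $t$ gives $\sum_t\mathbb Ed_t^2\le\varepsilon/2$.

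**The merging errors are orthogonal.** Let $\mathcal F_t$ be generated by $S_t$, $\mathcal C_t$, the seeds at times $u\ge t$, and the pairs $(X_u,S_u)$ for $u>t$. Given $(S_t,\mathcal C_t)$, the state $\sigma_t$ is independent of the other generators. Thus $\mathbb E[\sigma_t\mid\mathcal F_t]=\bar\sigma_t$. Since $O_t$ is $\mathcal F_t$-measurable, $\mathbb E[d_t\mid\mathcal F_t]=0$. Every $d_u$ with $u>t$ is also $\mathcal F_t$-measurable. Hence
$$\mathbb E\Big(\sum_td_t\Big)^2=\sum_t\mathbb Ed_t^2\le\varepsilon/2.\tag{10}$$

**The splitting errors average out.** The identity $\operatorname{Tr}(O_{t-1}\omega_{t-1})=\operatorname{Tr}(O_t\sigma_t)$ gives
$$H-\tilde H=\sum_td_t+\sum_t\operatorname{Tr}\big(O_t(\bar\sigma_t-\omega_t)\big).$$
This is a sum of a backward and a forward martingale, in the spirit of [19]. Each term of the second sum has mean zero given the whole path $(X,S)$ and the earlier seeds. By (10) and Jensen's inequality,
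$$\mathbb E\big(H-\mathbb E[\tilde H\mid X,S]\big)^2\le\varepsilon/2.$$

Run $\lceil4/\varepsilon\rceil$ copies with independent seeds and average their outputs. Since $|\tilde H|\le1$, the mean squared error is at most $3\varepsilon/4$. Some fixed choice of the seeds does at least as well. This gives a deterministic machine of the stated size, with output in $[-1,1]$.

**General inputs.** Let $\zeta=\varepsilon/(32w)$. Round $T_{t,X_t}$ measurably to a finite $\zeta$-net of channels in diamond norm, and call the result $\hat X_t$. Using the rounded channels changes $H$ by at most $w\zeta$.

Define finite-valued functions $\hat S_t$ of $S_t$ backward in time. Let $\hat S_w$ be constant. For $t<w$, the conditional law of $(\hat X_{t+1},\hat S_{t+1})$ given the past is a finite probability vector determined by $S_t$. Let $\hat S_t$ be its rounding to a finite $\zeta$-net of the simplex in total variation.

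Consider the finite process that starts from $\hat S_0$ and draws each $(\hat X_{t+1},\hat S_{t+1})$ exactly from the probability vector $\hat S_t$. A step-by-step coupling shows that its law is within total variation $w\zeta$ of the true law of $(\hat X,\hat S)$. Build the machine for this finite process, and extend it arbitrarily to transitions of probability zero.

On the true inputs, its error is at most $3\varepsilon/4+8w\zeta=\varepsilon$. Its memory bound does not depend on the sizes of the nets. Finally, $(\hat S_{t-1},\hat X_t,\hat S_t)$ is a function of $(S_{t-1},X_t)$, so the machine is a classical reservoir over $S$. ∎

### A.3 Proofs of the corollaries

**Corollary 1.** Fix $k\ge1$ and restart the quantum reservoir from $\rho_0$ at time $(k-1)w$. During the period $kw<t\le(k+1)w$, this changes the feature by at most $2\lambda^w\le\sqrt\varepsilon/2$.

Let $\vartheta$ be an independent uniform time in that period. After time $\vartheta$, replace both the input and the predictive state by a blank symbol, whose channel is the identity. The modified state is predictive for the modified input. Apply Theorem 1 with horizon $2w$ and error $\varepsilon/4$.

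Up to time $\vartheta$, the resulting machine sees only the true inputs. Its final output is a function of $(\vartheta,M_\vartheta,S_\vartheta)$. Evaluating that function at $(t,M_t,S_t)$ defines $\hat H_t$ for every $t$ in the period. The average squared error against the restarted reservoir is at most $\varepsilon/4$, and the triangle inequality gives the claim. The period $k=0$ is handled in the same way without a restart. At most two of these machines are active at any time. ∎

**Corollary 2.** Apply Theorem 1 to each of the $F$ observables with error $\varepsilon^2/F$, and run the machines in parallel. Then $\|\hat\Phi-\Phi\|\le\varepsilon$. Every $h$ in the ball is bounded by $\Lambda$ and has Lipschitz constant at most $\Lambda\xi^{-1}\sqrt{\nu/(\nu-1)}$, as shown in the proof of Proposition 2 of [1]. The squared loss is $2(\Lambda+\Upsilon)$-Lipschitz on the relevant range. Multiplying these bounds gives the claim. ∎

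## Appendix B. Proof of Theorem 2

The construction uses a shifted form of hidden matching, and the lower bound uses hypercontractivity as in [11]. As in [24], the quantum machine accumulates weak evidence from many samples. Two random masks make the process 1-dependent.

### B.1 The process

Put $N=2^m$ and $\ell=3N+m$. For a large absolute constant $K$, put $\tau_0=K\ell N^2$ and $\tau_1=K\tau_0$. At each time $t\in\mathbb Z$, draw independently:

- a marker $a_t\sim\mathrm{Bernoulli}(1/\ell)$;
- a refresh bit $r_t\sim\mathrm{Bernoulli}(1/\tau_1)$;
- four uniform signs $u_t,s_t,z_t,\zeta_t$.

The label is $Y_t=\zeta_t$ if $r_t=1$, and $Y_t=u_tY_{t-1}$ otherwise.

A *block* is an interval of $\ell$ times whose first time is marked and whose other times are not. Distinct blocks are disjoint. The signs $z_t$ in a block spell, in order, two strings $x,x'\in\{\pm1\}^{\mathbb Z_N}$, the $m$ bits of a shift $k\in\mathbb Z_N$, and a third string $x''\in\{\pm1\}^{\mathbb Z_N}$. Define
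$$g=\frac1N\sum_{j\in\mathbb Z_N}x_j\,x'_{j+k}\,x''_j,\qquad\text{so that}\quad\mathbb Eg^2=1/N.$$
Using fresh randomness, draw a sign $v_t$. If $t$ ends a block $\mathcal B$, its mean is $Y_t\,g\prod_{t'\in\mathcal B}s_{t'}$. Otherwise it is uniform. The input is
$$X_t=(a_t,u_t,s_t,z_t,v_t).$$

The process is stationary. To see that it is 1-dependent, condition on all randomness at times $t\le-1$ and on $a_0,r_0,z_0$. Then $Y_0$ and $s_0$ are independent uniform signs. If a block contains $0$ and ends at a time $t\ge1$, the factor $s_0$ makes $v_t$ uniform and independent of all other observed variables at positive times. The law of $(X_t,Y_t)_{t\ge1}$ is thus that of the process started with a uniform label and no open block. This law does not depend on the conditioning.

### B.2 The quantum reservoir

The channel $\mathcal J_x$ maintains a position counter, a running product of the signs $s_t$, a control qubit, an address register of $m$ qubits, and a vote counter limited to $[-\tau_1,\tau_1]$. These take $O(m)$ qubits. We choose the basis so that $|+\rangle^{\otimes n}$ represents an idle machine with vote counter zero, and we take $\lambda=1-1/\tau_0$.

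At every marker, the machine starts a new attempt to read a block by preparing $(2N)^{-1/2}\sum_j(|0,j\rangle+|1,j\rangle)$. As the signs arrive, it acts as follows.

1. It applies the phases $x_j$ to $|0,j\rangle$ and $x'_j$ to $|1,j\rangle$.
2. It applies $|1,j\rangle\mapsto|1,j-k\rangle$, one bit of $k$ at a time.
3. It applies the phases $x''_j$ to $|1,j\rangle$.
4. It measures the control qubit in the $\pm$ basis. The outcome has mean $g$.

The *vote* of a completed block is this outcome multiplied by $v_t\prod_{t'\in\mathcal B}s_{t'}$. At every step, the vote counter is first multiplied by $u_t$, and any new vote is then added. The readout is the sign of the counter, with ties read as $+1$.

Regard (1) as a reset that occurs independently with probability $1/\tau_0$ at each step. Except with probability $O(K^{-1/2})$, all of the following hold:

- The time since the last reset lies between $\tau_0/\sqrt K$ and $\tau_0\sqrt K$.
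- No refresh has occurred since that reset.
- At least $\sqrt KN^2/10$ complete blocks have been read since that reset.

The last item follows from Chebyshev's inequality, because disjoint intervals of length $2\ell$ contain a block independently, each with probability at least $(1-1/\ell)^{\ell-1}\ge1/e$.

On this event the counter has not reached its limit, and $Y_t$ times the counter is a sum of independent signs with mean $\mathbb Eg^2=1/N$. By Hoeffding's inequality, the sum is positive except with probability $e^{-\sqrt K/20}$. Taking $K$ large proves item 1.

### B.3 The classical lower bound

By stationarity, take $t=0$. Extend the recursion to times before its start by constant maps. Condition on the collection $\mathcal P$ of all $a_t,r_t,u_t,s_t$. Let $t_*\le0$ be the time of the last refresh, and put $\zeta=\zeta_{t_*}$. On $[t_*,0]$, each label equals the uniform sign $\zeta$ times a known sign.

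Let $\mathbb P_\zeta$ be the law of the inputs given $\zeta$. Let $\mathbb P_\circ$ be the law obtained by replacing every $v_t$ with $t\ge t_*$ by a fresh uniform sign. This law does not depend on $\zeta$.

We follow the relative entropy between the laws of the memory under $\mathbb P_\zeta$ and $\mathbb P_\circ$. It is zero before the first block that ends in $[t_*,0]$. By data processing, it does not increase outside such blocks.

Within such a block, condition on the memory at its start and on its signs $v_t$ other than the last. Let $W$ be the memory after $x,x'$ have been read. It is a function of $(x,x')$ with at most $2^b$ values. The memory at the end of the block is a function of $(W,k,x'')$ and the last sign $v$.

The triple $(W,k,x'')$ has the same law under both measures. Given the triple, $v$ has mean $\pm\mathbb E[g\mid W,k,x'']$ under $\mathbb P_\zeta$, and it is uniform under $\mathbb P_\circ$. A sign with mean $\delta$ has relative entropy at most $\delta^2$ from a uniform sign. By the chain rule, the block adds at most
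$$\mathbb E\big(\mathbb E[g\mid W,k,x'']\big)^2=\frac1{N^3}\sum_{j,j'}\mathbb E\big(\mathbb E[x_jx'_{j'}\mid W]\big)^2.\tag{11}$$

The level-2 inequality [21, §9.5] states that a subset $E$ of the Boolean cube with density $\alpha\le1/e$ satisfies
$$\sum_{|A|=2}\big(\mathbb E[\chi_A\mid E]\big)^2\le e^2\ln^2(1/\alpha),$$
where the $\chi_A$ are the parity functions. Together with Parseval's identity for $\alpha>1/e$, this gives the bound $e^2\ln^2(e/\alpha)$ for every $\alpha$.

Apply this bound to the fibres of $W$. The function $y\mapsto\ln^2(ey)$ is increasing and concave on $[1,\infty)$, and the average of $1/\alpha$ over the fibres is at most $2^b$. So (11) is at most $e^2(b+1)^2/N^3$.

The expected number of blocks ending in $[t_*,0]$ is at most $\tau_1/\ell+1\le2K^2N^2$. Mutual information is at most the average relative entropy to any fixed reference law. Therefore
$$\mathrm{MI}(Y_0;M_0\mid\mathcal P)\le2e^2K^2(b+1)^2/N.$$
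Since $Y_0$ is uniform given $\mathcal P$, Pinsker's inequality bounds $\mathbb E(\mathbb E[Y_0\mid M_0,\mathcal P])^2$ by twice this quantity. Every prediction computed from $M_0$ thus satisfies
$$\mathbb E(\hat Y_0-Y_0)^2\ge1-4e^2K^2(b+1)^2/N,$$
which is item 2. ∎
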